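# Clauses and Unrolling in Invariant Inference: Tight Black-Box Bounds Beyond Diameter One

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman, Immerman, Sagiv and Shoham proved that PDR with a single frame makes polynomially many queries on safe systems whose reachable states form a short monotone CNF and are all reached in one step. We show that this guarantee cannot be extended to two steps by any black-box algorithm that asks the kind of queries PDR asks: Hoare triples whose postcondition is a clause.

For systems with $n$ variables whose reachable states form a monotone CNF with $n^2$ clauses, inference takes $2^{\Theta(\sqrt{n\log n})}$ clause queries, for every diameter bound from two up to a polynomial. The lower bound holds for randomized, computationally unrestricted algorithms and for transition relations of polynomial size. The hard systems are *square roots* of maximal systems, so taking two steps at a time makes them easy again.

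More generally, clause queries that unroll $k$ steps, for $k$ polynomial in $n$, handle diameter $k$ with polynomially many queries and need $2^{\Theta(\sqrt{n\log n})}$ at diameter $k+1$. On the same systems, polynomially many general Hoare queries suffice without unrolling, given unrestricted computation. Black-box PDR is thus superpolynomially separated both from interpolation and from the full Hoare-query model.

## 1 Introduction

Algorithms such as IC3/PDR [Bradley 2011; Eén et al. 2011] learn about a transition relation $\delta$ by checking Hoare triples $\{\alpha\}\,\delta\,\{\beta\}$. Feldman et al. [2020] formalized this as the *Hoare-query model* and proved that inferring a short invariant takes exponentially many queries in general. They also proved a positive result. A one-frame version of PDR, called PDR-1, is efficient on safe systems of diameter one whose reachable states form a short monotone CNF.

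These results are far apart. The hard systems have exponential diameter and defeat PDR and interpolation alike, while the easy systems have diameter one. Later work handled larger diameters by unrolling $\delta$, and asked whether unrolling can be avoided [Feldman et al. 2021]. This paper determines how far the positive result extends.

**The clause-query model.** PDR does not use all Hoare queries. When it blocks a state, generalizes a lemma or pushes a lemma forward, its postcondition is a clause. We study algorithms that access $\delta$ only through such *clause queries*. Preconditions, frames, generalization and computation are all unrestricted. As in the Hoare-query model, the algorithm cannot read the text of $\delta$.

**Results.** We address two questions.

1. Can a more elaborate version of PDR extend the guarantee for PDR-1 to diameter two?
2. Does PDR lose power by asking only about clauses, or by not unrolling?

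The answer to the first is no. The answer to the second is yes, on both counts. The contributions below concern systems whose reachable states form a monotone CNF with $m$ clauses, where $n^2\le m\le 2^n$. Diameters and unrolling depths are polynomial in $n$.

- We prove that clause queries with unrolling depth $k$ need $2^{\Omega(\sqrt{n\log m})}$ queries at diameter $k+1$ (§5). For polynomial $m$, this gives a strict hierarchy in unrolling depth and separates black-box PDR from interpolation.
- For $k=1$, we extend the bound to algorithms that mix the queries of PDR and reverse PDR (§5.3).
- We give a matching upper bound of $2^{O(\sqrt{n\log m})}$ clause queries, without unrolling (§6.2).
- We show that $\mathrm{poly}(n,m)$ general Hoare queries suffice (§6.3). The lower bound is therefore caused by the form of the postconditions.

The last two results count queries only. Their algorithms are not time-efficient.

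## 2 Overview

### 2.1 Example: Splitting a Step in Two

The *maximal system* of a formula $\varphi$ has all transitions that do not leave $\varphi$. Consider

$$\varphi=\neg\big(u>s\ \wedge\ T(x)\ \wedge\ T(y)\big).$$

Here $u$ is a counter, $x$ and $y$ are bit vectors, and $s$ is a secret threshold. The secret monotone DNF $T$ accepts every *heavy* vector (almost all ones) and is unlikely to accept any given *light* vector (at most half ones). In the maximal system, binary search finds $s$: ask whether $(u,\mathbf 1,\mathbf 1)$ is reachable in one step.

Now split each step in two. To reach $(u,x,y)$, the system first jumps to a midpoint in which $x$ or $y$ is overwritten by a secret heavy vector $h$. It then rewrites that block. One of the two choices of block leaves the value of $\varphi$ unchanged, so every transition of the maximal system can be made this way.

### 2.2 Hiding the Midpoint

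We also let every state move to every state of $\varphi$ that has a light block. A clause query asks whether a cube can be entered. A cube that allows a light block can almost always be entered, whatever the secrets are. A cube that allows none fixes more than half of each block to one, and so almost surely misses $h$. Either way the answer is predictable.

A general Hoare query can ask whether the initial state has a successor with $u=a$ and both blocks heavy. This reveals whether $a\le s$. So does a clause query with two unrollings.

### 2.3 Our Results

The table gives the query complexity for $m=n^2$ and polynomially bounded $k$ and $D$.

| Queries | Diameter $D\le k$ | Diameter $D>k$ |
|---|---|---|
| Clause queries of depth $k$ | polynomial [Feldman et al. 2020, 2021] | $2^{\Theta(\sqrt{n\log n})}$ (§5, §6.2) |
| General Hoare queries of depth 1 | polynomial (§6.3) | polynomial (§6.3) |

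## 3 Background

A *state* is a valuation of $n$ Boolean variables, and we identify a formula with its set of states. A *cube* is a consistent conjunction of literals, and a *clause* is the negation of a cube. A state is also regarded as a cube.

$\mathrm{CNF}_m$ consists of the conjunctions of at most $m$ clauses. $\text{Mon-CNF}_m$ is the subclass in which all literals are negative. Its members are downward closed and have at most $m$ minimal excluded states. A *monotone DNF* has only positive literals. We write $\log$ for $\log_2$.

A *transition system* is a triple $(\mathit{Init},\delta,\mathit{Bad})$, with primes marking the post-state in $\delta$. It is *safe* if no bad state is reachable from $\mathit{Init}$. An *inductive invariant* contains $\mathit{Init}$, avoids $\mathit{Bad}$, and is closed under $\delta$. The *diameter* is the least $D$ such that every reachable state is reachable in at most $D$ steps.

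We write $\delta^j$ for the $j$-fold composition of $\delta$, and $\mathrm{pre}^j_\delta(d)$ for the set of states with a path of exactly $j$ transitions into $d$. The maximal system of $\varphi$ has transition relation $\varphi\to\varphi'$ [Feldman et al. 2020, Def. 7.4].

## 4 Invariant Inference with Clause Queries

An algorithm is given $\mathit{Init}$ and $\mathit{Bad}$ and accesses $\delta$ only through queries. The query $\mathcal H^{(j)}(\alpha,\beta)$ returns true iff every path of $j$ transitions from $\alpha$ ends in $\beta$. *Hoare queries* are the case $j=1$, written $\mathcal H(\alpha,\beta)$.

**Definition 4.1 (Clause-Query Model).** A *clause query of depth $k$* is a query $\mathcal H^{(j)}(\alpha,\neg d)$ where $1\le j\le k$, $\alpha$ is any formula, and $d$ is a cube. It asks whether $\alpha\cap\mathrm{pre}^j_\delta(d)=\emptyset$.

When $\mathcal H(\alpha,\beta)$ is false, $2n$ more queries find a violating transition, by conjoining literals one at a time to $\alpha$ and to $\neg\beta$ [cf. Feldman et al. 2020, Lemma 5.3]. If $\beta$ is a clause, these are clause queries. A CNF postcondition costs one query per clause.

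*Example: PDR as a clause-query algorithm.* PDR asks $\mathcal H(F,\neg d)$ and $\mathcal H(F\wedge\neg d,\neg d)$ for frames $F$ and cubes $d$. The query $\mathcal H(F,\neg\mathit{Bad})$ has this form when $\mathit{Bad}$ is a cube, as it is in our hard systems. Dual model-based interpolation with bound $k$ [Feldman et al. 2021] similarly uses clause queries of depth $k$.

Let $\mathcal D(m,D)$ consist of all unsafe systems, together with the safe systems of diameter at most $D$ whose reachable set is in $\text{Mon-CNF}_m$. The inference problem is to decide whether an inductive invariant in $\mathrm{CNF}_m$ exists. Query complexity is worst-case, and computation is free.

**Theorem 4.2.** *Let $n^2\le m\le 2^n$, and let $k,D\ge1$ be bounded by a polynomial in $n$. The query complexity of inference for $\mathcal D(m,D)$ is:*

1. *$\mathrm{poly}(n,m)$ with clause queries of depth $k$, if $D\le k$;*
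2. *$2^{\Theta(\sqrt{n\log m})}$ with clause queries of depth $k$, if $D>k$, both deterministically and with error probability $1/3$;*
3. *$\mathrm{poly}(n,m)$ with general Hoare queries.*

Part 1 is known [Feldman et al. 2020, Lemma 7.8; 2021, Cor. 5.9]. It is the algorithm of Angluin [1988] for monotone formulas, with membership in the reachable set decided by $D$ clause queries. Start from $I=\mathit{true}$. While $I$ contains a bad state or a state with a transition leaving $I$, lower that state to a minimal unreachable state and add the corresponding clause. On a safe system in the class, each round adds a new clause of the reachable set. If $m$ rounds do not suffice, the system is unsafe.

We prove the lower bound of part 2 in §5, and the remaining upper bounds in §6.

## 5 The Information Complexity of Clause-Query Algorithms

**Theorem 5.1.** *Let $n^2\le m\le2^n$, and let $k\ge1$ be bounded by a polynomial in $n$. For all large $n$ there are single states $\mathit{Init}$ and $\mathit{Bad}$, an unsafe system $(\mathit{Init},\delta_0,\mathit{Bad})$, and a distribution on safe systems $(\mathit{Init},\delta_1,\mathit{Bad})$ with the following properties.*

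1. *Each $\delta_1$ satisfies $\delta_1^{k+1}\equiv(\varphi\to\varphi')$ for an inductive invariant $\varphi\in\text{Mon-CNF}_m$.*
2. *$\delta_0$ and each $\delta_1$ have formulas of size $\mathrm{poly}(n,m)$.*
3. *A randomized algorithm making at most $Q$ clause queries of depth $k$ distinguishes $\delta_1$ from $\delta_0$ with advantage at most $(Q+1)\,2^{-\Omega(\sqrt{n\log m})}$. The same bound holds for the probability that it outputs an inductive invariant for $\delta_1$, of any form or length.*

*Property 3 holds even if each query returns the entire set $\mathrm{pre}^j_\delta(d)$.*

By property 1, the reachable set of $\delta_1$ is $\varphi$ and its diameter is at most $k+1$. All these systems therefore lie in $\mathcal D(m,k+1)$, and the lower bound in Theorem 4.2 follows.

### 5.1 Roots of Maximal Systems

**Parameters.** Put

$$b=\lfloor n/3\rfloor,\qquad t=\Big\lfloor \tfrac18\sqrt{b\log m}\Big\rfloor,\qquad M=\big\lceil 4^{t^2/b}\,t\ln n\big\rceil,\qquad \varepsilon=2^{-t/3}.$$

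For large $n$ we have $\log m\le n\le 4b$, so $t\le b/4$. Hence $4^{t^2/b}$ is at most $2^{t/2}$, and by the definition of $t$ it is also at most $m^{1/32}$. Moreover $t=\Omega(\sqrt n)$ and $t\le m^{1/4}\sqrt{\log m}$. It follows that, for large $n$,

$$2M2^{-t}\le\varepsilon\qquad\text{and}\qquad tM^2+t\le m^{13/16+o(1)}\le m.\tag{1}$$

A vector in $\{0,1\}^b$ is *heavy* if it has at most $t$ zeros, and *light* if it has at most $b/2$ ones. The next lemma adapts the approximate-fingerprint construction for DNF [Angluin 1990; Hellerstein et al. 2012].

**Lemma 5.2.** *There are a random monotone DNF $T$ with $M$ terms and a random heavy vector $h$ such that:*

1. *$T$ always accepts every heavy vector;*
2. *each fixed light vector is accepted by $T$ with probability at most $\varepsilon$;*
3. *each fixed cube in $\{0,1\}^b$ that contains no light vector contains $h$ with probability at most $2^{-t}$.*

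*Proof.* Draw $M$ independent terms, each the conjunction of $t$ variables chosen uniformly with replacement. A term accepts a given heavy vector with probability at least $(1-t/b)^t\ge4^{-t^2/b}$. So all terms reject it with probability at most $n^{-t}$. There are at most $(b+1)^t\le n^t/2$ heavy vectors, so all of them are accepted with probability at least $1/2$. Let $T$ be the DNF conditioned on this event.

Before conditioning, a term accepts a given light vector with probability at most $2^{-t}$. So $T$ accepts it with probability at most $2M2^{-t}\le\varepsilon$.

Obtain $h$ from the all-ones vector by zeroing $t$ positions chosen uniformly with replacement. A cube with no light vector has more than $b/2$ positive literals. It contains $h$ only if all $t$ choices avoid them. ∎

**The systems.** A state is a tuple $(u,x,y,w)$. Here $u$ is a $t$-bit number, $x,y\in\{0,1\}^b$, and $w$ is a number stored in the remaining bits. There are at least $3b/4$ of those, so $w$ can hold $k-1$. $\mathit{Init}$ is the all-zeros state and $\mathit{Bad}$ is the all-ones state. A state is *low* if $u=0$, or $x$ is light, or $y$ is light.

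Draw $T$ and $h$ as in Lemma 5.2, and draw $s$ uniformly from $\{0,\dots,2^t-2\}$. Let

$$\varphi=\neg\big(u>s\wedge T(x)\wedge T(y)\big).$$

Define four kinds of transitions, with arithmetic over the integers.

- **Reset:** the post-state is low.
- **Wait:** $u'\le u+1$, $\ w>0$, $\ w'=w-1$, $\ x'=x$, and $y'=y$.
- **Release:** $u'\le u+1$, $\ w=0$, $\ (x'=x$ or $x$ is heavy$)$, and $(y'=y$ or $y$ is heavy$)$.
- **Jump:** $w'=k-1$, and $(x'=h$ or $y'=h)$.

The two transition relations are

$$\delta_0=\mathrm{Reset}\vee\mathrm{Wait}\vee\mathrm{Release},\qquad \delta_1=(\delta_0\vee\mathrm{Jump})\wedge(\varphi\to\varphi').$$

The relation $\delta_0$ does not depend on $s$, $T$ or $h$. It is unsafe: a Reset leads to $(0,\mathbf1,\mathbf1,0)$, and Release steps then count $u$ up, the last one also setting all bits of $w$.

**Lemma 5.3.** *The formula $\varphi$ is in $\text{Mon-CNF}_m$ and is an inductive invariant for $\delta_1$. Moreover, $\delta_1^{k+1}\equiv(\varphi\to\varphi')$.*

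*Proof.* The condition $u>s$ is a monotone DNF with at most $t$ terms. For each position $i$ with $s_i=0$, take the conjunction of $u_i$ with all more significant bits $u_j$ for which $s_j=1$. Thus $\neg\varphi$ is a monotone DNF with at most $tM^2\le m$ terms.

$\mathit{Init}$ satisfies $\varphi$, $\mathit{Bad}$ does not, and $\delta_1$ preserves $\varphi$. So $\varphi$ is an inductive invariant, and $\delta_1^{k+1}$ implies $\varphi\to\varphi'$.

Conversely, let $(\sigma,\tau)$ satisfy $\varphi\to\varphi'$, where $\tau=(u,x,y,w)$. Put $(\hat x,\hat y)=(h,y)$ if $T(x)$ holds, and $(\hat x,\hat y)=(x,h)$ otherwise. Since $T(h)$ holds, $T(\hat x)\wedge T(\hat y)$ equals $T(x)\wedge T(y)$. So every state $\rho_i=(u,\hat x,\hat y,i)$ agrees with $\tau$ on $\varphi$. The path

$$\sigma\to\rho_{k-1}\to\dots\to\rho_0\to\tau$$

consists of a Jump, $k-1$ Waits and a Release, and each of them satisfies $\varphi\to\varphi'$. ∎

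### 5.2 Proof of the Lower Bound

**Lemma 5.4.**

1. *A fixed low state violates $\varphi$ with probability at most $\varepsilon$.*
2. *A Wait or Release transition that violates $\varphi\to\varphi'$ has $u=s$ and $u'=s+1$.*
3. *A fixed transition of $\delta_0$ is missing from $\delta_1$ with probability at most $\varepsilon$.*

*Proof.* A state with $u=0$ satisfies $\varphi$, and Lemma 5.2(2) handles the other low states.

For part 2, the post-state has $u'>s$ and satisfies $T(x')$ and $T(y')$. Each of $x,y$ is unchanged or heavy, so $T(x)$ and $T(y)$ hold too. The pre-state satisfies $\varphi$, so $u\le s<u'\le u+1$.

Part 3 follows from parts 1 and 2, since $s$ takes each value with probability $1/(2^t-1)\le\varepsilon$. ∎

The main step is that the preimage of a fixed cube almost never depends on the secrets.

**Lemma 5.5.** *For every cube $d$ and every $1\le j\le k$,*

$$\Pr\big[\mathrm{pre}^j_{\delta_1}(d)\ne\mathrm{pre}^j_{\delta_0}(d)\big]\le(k+2)\varepsilon.$$

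*Proof.* There are two cases, determined by $d$ and $j$ alone.

*Case 1: some low state $\tau$ has a $\delta_0$-path into $d$ of length $\ell$, where $0\le\ell<j$.* Fix such a path. In $\delta_0$, every state can Reset to $\tau$, stay there for $j-\ell-1$ further Resets, and follow the path. So $\mathrm{pre}^j_{\delta_0}(d)$ contains all states.

By Lemma 5.4, with probability at least $1-(\ell+1)\varepsilon$, the state $\tau$ satisfies $\varphi$ and the path is in $\delta_1$. Then all Resets into $\tau$ are in $\delta_1$, and $\mathrm{pre}^j_{\delta_1}(d)$ also contains all states.

*Case 2: there is no such path.* In particular $d$ contains no low state. A cube is the product of its parts on $u,x,y,w$, so neither the $x$-part nor the $y$-part of $d$ contains a light vector. Let $a$ be the least value of $u$ in $d$. By Lemma 5.2(3) and the choice of $s$, with probability at least $1-(k+2)\varepsilon$ both of the following hold:

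- (i) no state of $d$ has $x=h$ or $y=h$;
- (ii) $s\notin[a-j,\,a-1]$.

We show that the preimages are then equal.

First take a $\delta_1$-path of length $j$ into $d$, and suppose it is not a $\delta_0$-path. Its last transition outside $\delta_0$ is a Jump, followed by at most $j-1\le k-1$ transitions of $\delta_0$. None of these is a Reset, by the case assumption. None is a Release, because the Jump sets $w=k-1$, so $k-1$ Waits would have to come first. Hence all are Waits, and the final state has $x=h$ or $y=h$. This contradicts (i).

Next take a $\delta_0$-path of length $j$ into $d$. By the case assumption it consists of Waits and Releases. In every state but the first, replace $u$ by $\min(u,a)$. This preserves the constraints $u'\le u+1$. The last state now has $u=a$ and is still in $d$.

Along the new path $u$ grows by at most one per step, so every pre-state has $u\ge a-j$. Every post-state has $u\le a$. By Lemma 5.4(2) and (ii), no transition violates $\varphi\to\varphi'$. We have found a $\delta_1$-path into $d$ from the same first state. ∎

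*Proof of Theorem 5.1.* Property 1 is Lemma 5.3. Property 2 holds because comparisons, decrement and threshold functions have formulas of polynomial size.

For property 3, fix the algorithm's random choices and run it on $\delta_0$ for at most $Q$ queries. These queries do not depend on $s,T,h$. By Lemma 5.5, except with probability $Q(k+2)\varepsilon$, every queried cube has the same preimage under $\delta_1$. The two runs then coincide, which bounds the advantage.

Suppose the run on $\delta_0$ outputs a set $I$ that contains $\mathit{Init}$ and avoids $\mathit{Bad}$. Since $\delta_0$ is unsafe, one of its transitions leaves $I$. By Lemma 5.4(3), $I$ is inductive for $\delta_1$ with probability at most $\varepsilon$. So the algorithm finds an invariant for $\delta_1$ with probability at most $Q(k+2)\varepsilon+\varepsilon$.

Finally, average over the random choices and note that $(k+2)\varepsilon=2^{-\Omega(\sqrt{n\log m})}$. ∎

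An *interpolation query* with bounds $k_1,k_2$ on $(\alpha,\beta)$ returns some $\rho$ for which $\mathcal H^{(k_1)}(\alpha,\rho)$ and $\mathcal H^{(k_2)}(\rho,\beta)$ are true, if there is one [Feldman et al. 2020, Def. 6.5].

**Corollary 5.6.** *For every polynomially bounded $k$, there is a class of safe systems of polynomial size, each with a unique inductive invariant, which lies in $\text{Mon-CNF}_{n^2}$. Finding it takes $2^{\Omega(\sqrt{n\log n})}$ clause queries of depth $k$. It can be found with polynomially many clause queries of depth $k+1$, or with one interpolation query with $k_1=k_2=k+1$.*

*Proof.* Take the systems $\delta_1$ with $m=n^2$, and apply Theorem 5.1 and the algorithm of Theorem 4.2(1). In exactly $k+1$ steps, $\mathit{Init}$ reaches all of $\varphi$, and every state outside $\varphi$ reaches $\mathit{Bad}$. So $\varphi$ is both the only inductive invariant and the only interpolant for $(\mathit{Init},\neg\mathit{Bad})$. ∎

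**Remark 5.7.** The proofs remain valid if $w$ is widened. Taking $m=n^2$ and widening $w$ until there are $N=n^2$ variables gives a bound of $2^{\Omega(N^{1/4})}$ for invariants with at most $N$ clauses.

### 5.3 Extension to Bidirectional Algorithms

Reverse PDR exchanges the roles of $\mathit{Init}$ and $\mathit{Bad}$, so its preconditions are cubes. Call $\mathcal H(\alpha,\beta)$ a *bidirectional query* if $\alpha$ is a cube or $\beta$ is a clause. The other formula is arbitrary, and an algorithm may mix the two kinds.

**Theorem 5.8.** *For $n^2\le m\le2^n$, randomized inference for $\mathcal D(m,2)$ needs $2^{\Omega(\sqrt{n\log m})}$ bidirectional queries.*

*Proof.* We hide the source of the Jump as well as its target. Take $k=1$, and move $2t$ bits from $w$ to a new block $v$. Let $G(v)=\bigvee_{i\le t}(v_{2i-1}\wedge v_{2i})$. Draw $g$ uniformly among the vectors with exactly one 1 in each pair. Put

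$$\tilde\varphi=\varphi\wedge\neg G(v),\qquad \tilde\delta_0=G(v)\vee\big(\neg G(v')\wedge\delta_0\big),$$

$$\tilde\delta_1=\Big(\tilde\delta_0\vee\big(v=g\wedge\neg G(v')\wedge\mathrm{Jump}\big)\Big)\wedge(\tilde\varphi\to\tilde\varphi').$$

The initial states satisfy $\neg G(v)$ and have all other bits zero. The bad state has $v=0$ and all other bits one.

Keeping $v=0$ shows that $\tilde\delta_0$ is unsafe. The formula $\tilde\varphi$ is an inductive invariant for $\tilde\delta_1$, and it lies in $\text{Mon-CNF}_m$ by (1). The path of Lemma 5.3 reaches any state of $\tilde\varphi$ in two steps from the initial state with $v=g$. So all these systems are in $\mathcal D(m,2)$.

Fix a bidirectional query $(\alpha,\beta)$. Suppose it is false on $\tilde\delta_0$, and fix a violating transition. If its pre-state satisfies $G$, it is in $\tilde\delta_1$. Otherwise $G$ fails at both ends, and by Lemma 5.4(3) it is in $\tilde\delta_1$ with probability at least $1-\varepsilon$.

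Suppose instead that the query is true on $\tilde\delta_0$. Only an added Jump can make it false, so we may assume that $\alpha$ is nonempty and that $\neg\beta$ contains a state with $\neg G(v)$.

- If $\neg\beta$ is a cube, its part on $(u,x,y,w)$ contains no low state, since a Reset would enter it. So it contains the target of a Jump with probability at most $2\cdot2^{-t}$.
- If $\alpha$ is a cube, it contains no state satisfying $G$, since such states have transitions to all states. So $\alpha$ has a negative literal in every pair, and it allows $v=g$ with probability at most $2^{-t}$.

Each fixed query thus changes its answer with probability at most $2\varepsilon$. We conclude as in Theorem 5.1. ∎

## 6 Inference Without Unrolling

The upper bounds do not need monotonicity.

**Theorem 6.1.** *Let $n^2\le m\le2^n$, let $D\ge1$ be bounded by a polynomial in $n$, and let $\mathcal L$ be $\mathrm{CNF}_m$ or $\text{Mon-CNF}_m$. There is a deterministic algorithm that either returns an inductive invariant or fails. It does not fail on safe systems of diameter at most $D$ whose reachable set is in $\mathcal L$. If $\mathcal L=\text{Mon-CNF}_m$, the returned invariant is in $\mathcal L$. The algorithm can be implemented with either*

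1. *$2^{O(\sqrt{n\log m})}$ clause queries of depth one, or*
2. *$\mathrm{poly}(n,m)$ Hoare queries on formulas of length $\mathrm{poly}(n,m)$.*

On $\mathcal D(m,D)$ the algorithm fails exactly on the unsafe systems, so this completes Theorem 4.2.

### 6.1 Eliminating Candidates

Like the halving algorithm [Angluin 1988; Littlestone 1988], the algorithm maintains a set $V\subseteq\mathcal L$ of candidates. Let $\mu$ be the uniform measure on the current $V$. For a cube $d$ and a state $\sigma$, put

$$E(d)=\{\psi\in V:\psi\cap d=\emptyset\},\qquad q(\sigma)=\mu(E(\sigma)).$$

Thus $q(\sigma)$ is the fraction of candidates that exclude $\sigma$. A transition $(\sigma,\sigma')$ *refutes* the candidates in $E(\sigma')\setminus E(\sigma)$.

Let $\theta=1/((n+1)(m+1))$ and $\gamma=\theta/D$. We use a procedure CHECK, with a parameter $0<\eta\le\theta$, which does one of two things:

- it returns a transition of $\delta$ that refutes at least an $\eta$ fraction of $V$; or
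- it certifies that every transition of $\delta$ satisfies $q(\sigma')\le q(\sigma)+\gamma$.

**Algorithm 1**

```
V ← { ψ ∈ L : Init ⇒ ψ and ψ ⇒ ¬Bad }
while V ≠ ∅:
    if CHECK returns (σ, σ'):
        remove from V the candidates it refutes
    else if some state σ has θ < q(σ) ≤ 1 − θ:
        V ← E(σ)
    else:
        return I = { σ : q(σ) ≤ θ }
fail
```

**Lemma 6.2.** *Algorithm 1 calls CHECK $O(nm/\eta)$ times and has the correctness properties stated in Theorem 6.1.*

*Proof.* Initially $|V|\le4^{nm}$. Each iteration that does not return removes at least an $\eta$ fraction of $V$, which bounds the number of calls.

Suppose $I$ is returned. It contains $\mathit{Init}$, where $q=0$, and avoids $\mathit{Bad}$, where $q=1$. A successor of a state in $I$ has $q\le\theta+\gamma\le1-\theta$. No value of $q$ lies in $(\theta,1-\theta]$, so the successor is in $I$.

Suppose the system is safe, has diameter at most $D$, and has reachable set $R\in\mathcal L$. Then $R$ starts in $V$, and no transition refutes it. In the second branch, the certificate gives $q\le D\gamma=\theta$ on all of $R$. So the chosen $\sigma$ is unreachable and $R\in E(\sigma)$. Hence $V$ never becomes empty.

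Finally, let $\mathcal L=\text{Mon-CNF}_m$. Then $q$ is monotone, so $I$ is a conjunction of negative clauses, one for each minimal state $\sigma$ outside $I$. Such a state has $q(\sigma)>1-\theta$, and each of its at most $n$ lower neighbors has $q\le\theta$. So $\sigma$ is a minimal excluded state for more than a fraction $1-(n+1)\theta=m/(m+1)$ of $V$. Each candidate has at most $m$ minimal excluded states. By double counting, $I$ has fewer than $m+1$ clauses. ∎

### 6.2 Upper Bound for Clause Queries

To implement CHECK with clause queries, we find a small set of cubes that account for nearly all exclusions of every state.

**Lemma 6.3.** *Let $n\ge3$, $\emptyset\ne V\subseteq\mathrm{CNF}_m$, $0<\lambda<1$, and let $r\ge1$ be an integer. There is a set $\mathcal C$ of at most $K=O(n\,4^{n/r}m^r\lambda^{-r-1})$ cubes such that every state $\sigma$ satisfies*

$$\mu\Big(E(\sigma)\setminus\bigcup_{d\in\mathcal C,\ \sigma\models d}E(d)\Big)\le\lambda.$$

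*Proof.* Draw tuples $(\psi_1,\dots,\psi_r)$ independently from $\mu^r$. For each tuple, add to $\mathcal C$ all consistent conjunctions $\neg c_1\wedge\dots\wedge\neg c_r$ in which $c_i$ is a clause of $\psi_i$. Each tuple adds at most $m^r$ cubes.

Fix $\sigma$, let $A$ be the part of $E(\sigma)$ not yet covered, and suppose $\mu(A)>\lambda$. Put $\kappa=\lambda4^{-n/r}$. Call a cube $d$ *poor* if $\mu(A\cap E(d))<\kappa$.

The next tuple lies in $A^r$ with probability more than $\lambda^r$. It lies in $(A\cap E(d))^r$ for some poor $d$ with probability at most $3^n\kappa^r\le\lambda^r/2$. So with probability at least $\lambda^r/2$, the first event occurs and the second does not.

In that case, choose in each $\psi_i$ a clause $c_i$ that $\sigma$ falsifies. The cube $d=\bigwedge_i\neg c_i$ contains $\sigma$, and the tuple lies in $(A\cap E(d))^r$. So $d$ is not poor, and adding it lowers $\mu(A)$ by at least $\kappa$.

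This can happen at most $1/\kappa$ times, so the expected number of tuples until $\mu(A)\le\lambda$ is at most $2/(\kappa\lambda^r)$. By Markov's inequality, a batch of $\lceil4/(\kappa\lambda^r)\rceil$ tuples suffices with probability at least $1/2$. Thus $n+1$ independent batches all fail for $\sigma$ with probability at most $2^{-n-1}$. A union bound over the states completes the proof. ∎

*Proof of Theorem 6.1(1).* Apply Lemma 6.3 with $\lambda=\gamma/2$ and $r=\lceil\sqrt{n/\log m}\,\rceil$. Since $\log(1/\lambda)=O(\log m)$ and $\log m\le n$, we have $K=2^{O(\sqrt{n\log m})}$. Put $\eta=\lambda/K$. For each $d\in\mathcal C$, CHECK asks $\mathcal H(\alpha_d,\neg d)$, where

$$\alpha_d=\{\sigma:\mu(E(d)\setminus E(\sigma))>\eta\}.$$

If a query is false, CHECK extracts a transition with $\sigma\models\alpha_d$ and $\sigma'\models d$. Since $E(d)\subseteq E(\sigma')$, this transition refutes more than an $\eta$ fraction of $V$.

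If all queries are true, consider any transition $(\sigma,\sigma')$. For every $d\in\mathcal C$ containing $\sigma'$ we have $\sigma\notin\alpha_d$. Therefore

$$q(\sigma')-q(\sigma)\le\mu\big(E(\sigma')\setminus E(\sigma)\big)\le\lambda+K\eta=\gamma.$$

Each call uses at most $K+2n$ clause queries, and Lemma 6.2 gives the total. ∎

### 6.3 Upper Bound for General Hoare Queries

General postconditions can describe level sets of $q$ directly. We keep them short by sampling candidates, following Bshouty et al. [1996].

*Proof of Theorem 6.1(2).* By Hoeffding's inequality and a union bound over the states, there is a list of $O(n/\gamma^2)$ candidates whose exclusion frequency $\hat q$ is within $\gamma/16$ of $q$ everywhere. Put $F_i=\{\sigma:\hat q(\sigma)\le i\gamma/4\}$. Each $F_i$ is a threshold function of the listed CNFs, so it has a formula of length $\mathrm{poly}(n,m)$. CHECK asks $\mathcal H(F_i,F_{i+1})$ for $0\le i\le\lceil4/\gamma\rceil$.

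A violating transition raises $\hat q$ by more than $\gamma/4$, and so raises $q$ by more than $\gamma/8$. It therefore refutes at least a fraction $\eta=\gamma/8$ of $V$.

Suppose all queries are true. For a transition $(\sigma,\sigma')$, take the least $i$ with $\sigma\in F_i$. Then $\sigma'\in F_{i+1}$, so $\hat q$ rises by at most $\gamma/2$ and $q$ rises by at most $\gamma$.

Each call uses $O(1/\gamma+n)$ queries, and Lemma 6.2 gives the total. ∎

**Remark 6.4 (The fence condition).** An invariant $\psi$ is *$D$-forwards fenced* if every state of $\psi$ with a Hamming neighbor outside $\psi$ is reachable within $D$ steps [Feldman et al. 2021]. Let $\psi\in\text{Mon-CNF}_m$ be such an invariant, with $\mathit{Bad}\ne\emptyset$, and run Algorithm 1 with $\mathcal L=\text{Mon-CNF}_m$. The maximal states of $\psi$ are reachable within $D$ steps. Since $q$ is monotone, each certificate gives $q\le\theta$ on all of $\psi$. So $\psi$ is never removed from $V$, and the algorithm succeeds.

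The invariants in §5 are $(k+1)$-forwards fenced. For fenced monotone CNF invariants of polynomial length, this answers the question of Feldman et al. [2021] in terms of query complexity. Unrolling can be avoided with general Hoare queries, and cannot be avoided with clause queries.

## 7 Related Work

**Lower bounds for black-box inference.** Feldman et al. [2020] introduced the Hoare-query and interpolation-query models, maximal systems and PDR-1. Their general lower bounds apply to both models, so they do not separate PDR from interpolation. Those bounds also allow transition relations of exponential size. Their lower bound for maximal systems concerns inductiveness queries, which PDR-1 outperforms. Our bound applies to the queries of PDR itself, on systems of polynomial size that are easy in both models.

**Upper bounds with unrolling.** Feldman et al. [2021] analyzed a model-based form [Chockler et al. 2012; Bjørner et al. 2013] of interpolation [McMillan 2003] under the fence condition. Feldman and Shoham [2022] extended this to invariants that have both a short CNF and a short DNF. These algorithms unroll as many steps as the fence parameter. For monotone CNF invariants, Theorem 5.1 shows that clause queries cannot save even one of those steps.

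**Limits of PDR.** PDR is necessarily slow when every CNF invariant is long, which motivates extensions with auxiliary variables [Luka and Vizel 2025]. Our hard systems have short CNF invariants. Feldman et al. [2022] gave systems on which an idealized PDR needs exponentially fewer frames than dual interpolation needs unrollings. Corollary 5.6 is a gap in the opposite direction. We know of no earlier separation that covers all clause-query algorithms.

**Learning with queries.** Proper learning of polynomial-size DNF from equivalence queries has complexity $2^{\tilde\Theta(\sqrt n)}$ [Angluin 1990; Hellerstein et al. 2012]. The balance in Lemma 5.2 between term width and number of zeros comes from that work. For monotone DNF, that hardness disappears once membership queries are allowed, whereas clause queries can test individual states and transitions. What we add is the two-block construction, which gives every reachable state a hidden midpoint while keeping the reachable set a short monotone CNF. The union bound over poor cubes in Lemma 6.3 is in the style of dependent random choice [Fox and Sudakov 2011].

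## 8 Conclusion

The diameter-one assumption in the guarantee for PDR-1 cannot be relaxed to diameter two within the clause-query model. For monotone reachable sets with $n^2$ clauses, the query complexity jumps from polynomial to $2^{\Theta(\sqrt{n\log n})}$ as soon as the diameter exceeds the unrolling depth. It stays there for all polynomial diameters. Unrolling up to the diameter removes this cost, and so do postconditions that take a vote among CNFs.

The lower bounds do not cover heuristics that inspect the text of $\delta$ or the solver's proofs. We leave open the exact exponent for fewer than $n^2$ clauses, and the complexity when preconditions are short CNFs and postconditions are short DNFs.

## References

- D. Angluin. 1988. Queries and concept learning. *Machine Learning* 2(4).
- D. Angluin. 1990. Negative results for equivalence queries. *Machine Learning* 5(2).
- N. Bjørner, A. Gurfinkel, K. Korovin, and O. Lahav. 2013. Instantiations, zippers and EPR interpolation. *LPAR* (short papers).
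- A. R. Bradley. 2011. SAT-based model checking without unrolling. *VMCAI*.
- N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon. 1996. Oracles and queries that are sufficient for exact learning. *JCSS* 52(3).
- H. Chockler, A. Ivrii, and A. Matsliah. 2012. Computing interpolants without proofs. *HVC*.
- N. Eén, A. Mishchenko, and R. Brayton. 2011. Efficient implementation of property directed reachability. *FMCAD*.
- Y. M. Y. Feldman, N. Immerman, M. Sagiv, and S. Shoham. 2020. Complexity and information in invariant inference. *POPL*. arXiv:1910.12256.
- Y. M. Y. Feldman, M. Sagiv, S. Shoham, and J. R. Wilcox. 2021. Learning the boundary of inductive invariants. *POPL*. arXiv:2008.09909.
- Y. M. Y. Feldman, M. Sagiv, S. Shoham, and J. R. Wilcox. 2022. Property-directed reachability as abstract interpretation in the monotone theory. *POPL*. arXiv:2111.00324.
- Y. M. Y. Feldman and S. Shoham. 2022. Invariant inference with provable complexity from the monotone theory. *SAS*. arXiv:2208.07451.
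- J. Fox and B. Sudakov. 2011. Dependent random choice. *Random Structures & Algorithms* 38.
- L. Hellerstein, D. Kletenik, L. Sellie, and R. Servedio. 2012. Tight bounds on proper equivalence query learning of DNF. *COLT*.
- N. Littlestone. 1988. Learning quickly when irrelevant attributes abound. *Machine Learning* 2(4).
- A. Luka and Y. Vizel. 2025. Property directed reachability with extended resolution. arXiv:2505.18998.
- K. L. McMillan. 2003. Interpolation and SAT-based model checking. *CAV*.
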